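# Double Sparsity Kernel Learning Selects Variables Exactly from O(log p) Observations under Dependent Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Sparsity Kernel (DOSK) learning places $L_1$ penalties on both the variable weights and the coefficients of a kernel expansion. Its existing selection consistency theorem requires $\log p=o(\sqrt n)$, local strict convexity of the risk, and a derivative condition that the Gaussian kernel never satisfies. Later exact selection results for variable weighted kernels assume that the noise predictors are independent of the useful ones. In this paper, we prove that DOSK with the Gaussian kernel needs none of these conditions. If the underlying function is close to a sparse kernel expansion, every global solution selects exactly the useful predictors, with high probability, once $n\ge C\log p$. The predictors may be strongly dependent, and no irrepresentable condition or thresholding is used. The result covers least squares, logistic and quantile regression, and an open dense set of continuous underlying functions. We also bound the errors of the estimated weights and the extracted data points. Three examples show that the order of $p$ is optimal, that the penalty level $\sqrt{\log(p)/n}$ cannot be lowered, and that the conclusion fails for the Laplacian kernel.

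## 1 Introduction

Many data sets have far more predictors than observations. Often the response depends nonlinearly on a few predictors, and many of the others are correlated with those few. A selection method then has to separate the useful predictors from their proxies.

For linear learning, this difficulty is well understood. The LASSO selects consistently only under an irrepresentable condition on the design (Zhao and Yu, 2006), whereas concave penalties such as the bridge penalty can avoid that condition (Huang et al., 2008). For learning in a Reproducing Kernel Hilbert Space (RKHS), Allen (2013) gave each predictor a weight inside the kernel and penalized the $L_1$ norm of the weights. Zhang et al. (2016) instead constrained the $L_1$ norm of the kernel coefficients, in order to extract a few observations. Chen et al. (2018) combined the two ideas in DOSK. Their main result, Theorem 3, states that the global solution is selection consistent when the underlying function has a fixed sparse representation, $\log p=o(\sqrt n)$, and several further assumptions hold.

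The theory of kernel variable selection has advanced since then. Ruan et al. (2021) proved that kernel ridge regression with Laplacian-type weighted kernels recovers main effects and hierarchical interactions when $n\gg\log p$. Jordan et al. (2021) and Ruan et al. (2025) showed that noise predictors can be removed even without a penalty on the weights. These results allow general signals and cover stationary points, but they take the noise predictors to be independent of the useful ones. Jiang and Tokdar (2021) obtained selection consistency of Gaussian process regression for independent Gaussian predictors. Methods that allow dependence use incoherence-type conditions (Bach, 2009), threshold estimated gradients (He et al., 2021), or threshold Fourier coefficients computed with a known design density (Comminges and Dalalyan, 2012). The last paper also identifies $\log p$ as the optimal order of the sample size when the number of useful predictors is fixed.

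Three questions about DOSK remain. First, Assumption 6 of Chen et al. (2018) requires the risk to have a strictly negative derivative in each useful weight at zero. The Gaussian kernel depends on the squares of the weights, so this derivative vanishes, and their theorem does not apply to that kernel. Second, it is unclear whether DOSK can reach the optimal sample size for dependent predictors, without assuming local convexity of its risk. Third, their theory does not describe which observations are extracted.

In this paper, we answer these questions for the Gaussian kernel, without changing the estimator. We extend the range of exact selection from $\log p=o(\sqrt n)$ to $\log p\le cn$, remove the convexity and derivative assumptions, allow nonsmooth losses, and require only approximate data sparsity. Our only condition on the dependence is that the useful predictors keep some continuous randomness once the noise predictors are given.

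Section 2 defines the estimator and explains the mechanism behind the result. Section 3 gives the assumptions and main theorems. Section 4 examines their limits through three examples, and Section 5 discusses what remains open. The appendix contains the proofs.

## 2 Methodology

We recall DOSK in Section 2.1, and describe how its two penalties work together in Section 2.2.

### 2.1 The DOSK Estimator

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]^p$. Write $P$ and $P_n$ for population and sample averages. For a loss $L$, put $L_f(x,y)=L\{y,f(x)\}$. The norm $\|f\|_2$ is taken under the law of $X$. For fixed $\gamma>0$ and $w\in[0,1]^p$, the weighted Gaussian kernel is
$$K_w(x,u)=\exp\Big\{-\gamma\sum_{k=1}^p w_k^2(x_k-u_k)^2\Big\}.$$

A parameter $\theta=(\alpha,u,b,w)$ consists of finitely many coefficients $\alpha_l$ with centers $u_l\in[0,1]^p$, an intercept and a weight vector. It defines $f_\theta=b+\sum_l\alpha_lK_w(\cdot,u_l)$. Fix $\rho>0$, and set
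$$J(\theta)=\|\alpha\|_1+\rho\|w\|_1,\qquad \Gamma(\theta)=\sum_{l,l'}\alpha_l\alpha_{l'}K_w(u_l,u_{l'}).$$
DOSK takes $u_l=x_l$ for $l=1,\dots,n$, and minimizes
$$\phi(\theta)=P_nL_{f_\theta}+\lambda J(\theta)+\lambda_3\Gamma(\theta),\qquad \lambda>0,\ \lambda_3\ge0.\tag{1}$$
This is the objective of Chen et al. (2018) with $\lambda_1=\lambda$ and $\lambda_2=\rho\lambda$. We denote a global solution by $\hat\theta$, and write $\hat f=f_{\hat\theta}$ and $\hat S=\{k:\hat w_k>0\}$.

We also consider DOSK with *free centers*, in which the centers are optimized over $[0,1]^p$ and $\lambda_3=0$. By Carathéodory's theorem, $n+1$ centers suffice for this version.

### 2.2 Interaction of the Two Penalties

Since the kernel depends on $w_k^2$, the penalty $\|w\|_1$ is a bridge penalty of order $1/2$ in the squared weights. Nonzero entries of a bridge solution cannot be very small (Chen et al., 2010). To exclude a correlated noise predictor in this way, however, the fitting error must be small relative to $\lambda$. The usual comparison of objective values gives only an error of order $\sqrt\lambda$, which is not enough.

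The penalty on $\alpha$ improves this error to order $\lambda$. We prove this with a test function modeled on the dual certificates of sparse deconvolution (Candès and Fernandez-Granda, 2014; Duval and Peyré, 2015). There are two obstacles. The first is that, by the heat equation, a change of weight is indistinguishable to first order from splitting a center. This degeneracy slows estimation in Gaussian mixtures (Ho and Nguyen, 2016), where Giard et al. (2025) handle unknown variances by a convex program under a separation condition. We choose the curvature of the test function to match the weight penalty, and we need the centers only to be distinct. The second obstacle is the large number of dependent noise predictors. We freeze them at a suitable value, which only shrinks the coefficients and reduces the problem to a fixed dimension.

## 3 Statistical Learning Theory

We first introduce notation and assumptions. We then give a finite sample theorem on selection, estimation and data extraction, followed by two consequences.

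Let $S$ be a set of $s\ge1$ predictors, and let $N$ be its complement. Fix
$$f_*(x)=b_*+\sum_{j=1}^m a_jK_{w^*}(x,z_j),\tag{2}$$
where $m\ge1$, every $a_j\ne0$, and $w^*\in[0,1]^p$ has support $S$. Only the coordinates in $S$ matter, and we regard $z_1,\dots,z_m$ as distinct points of $[0,1]^s$. Let $J_*$ and $\Gamma_*$ be the values of $J$ and $\Gamma$ for this representation. As in Chen et al. (2018), the representation stays fixed as $n$ and $p$ grow.

The first assumption concerns the design. Let $\pi(\cdot\mid x_N)$ be the density of the absolutely continuous part of the law of $X_S$ given $X_N=x_N$. Throughout, $c_0$ and $C_0$ are fixed positive constants.

**Assumption 1**: (i) On the points of $[0,1]^s$ within distance $c_0$ of some $z_j$, the law of $X_S$ dominates $c_0$ times the Lebesgue measure. (ii) $E\int_{[0,1]^s}\min\{\pi(u\mid X_N),1\}\,du\ge c_0$.

Part (i) supplies observations near the true centers. Part (ii) holds if $X_S$ has a conditional density that is uniformly bounded above, or uniformly bounded below on a fixed ball. For fixed $p$, it holds whenever $X$ has a joint density. It does not restrict the dependence among the noise predictors, and it permits correlations with the useful predictors as close to one as we like, at the price of a smaller $c_0$. Some joint condition is necessary, because no method can distinguish a useful predictor from an exact copy.

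The next three assumptions concern the loss and the response. Here $L'$ is the right derivative of $L$ in its second argument.

**Assumption 2**: The function $L(y,\cdot)$ is nonnegative and convex, and $L'(y,u)^2\le C_0\{1+L(y,u)\}$.

**Assumption 3**: There is a function $f_0$ with $|f_0|\le C_0$ such that, for all $x$ and $|d|\le c_0$,
$$c_0d^2\le d\,E[L'\{Y,f_0(x)+d\}\mid X=x]\le C_0d^2.$$

**Assumption 4**: $E[\exp\{c_0L_{f_0}(X,Y)\}\mid X]\le C_0$.

Thus the underlying function $f_0$ minimizes the conditional risk. Assumption 3 involves only the scalar prediction, and says nothing about convexity in $\theta$. For bounded $f_0$, Assumptions 2–4 hold for least squares with conditionally sub-Gaussian errors, and for logistic regression. They also hold for quantile regression with conditionally sub-exponential errors whose density is bounded above and below near the quantile.

We do not require $f_0=f_*$. For $0<\delta\le1/2$, define
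$$\epsilon=\|f_0-f_*\|_2,\qquad \tau=\Big\{\frac{\log(2p/\delta)}n\Big\}^{1/2},\qquad h=\Big\{\frac{\log(1/\delta)}n\Big\}^{1/s}.$$
The quantity $h$ is the cost of using observations as centers. Its exponent may be replaced by $2/s$ when all $z_j$ are interior points, and $h=0$ for free centers.

To measure data extraction, let $I_j$ be the set of $l$ for which $z_j$ is the true center closest to $u_{l,S}$, with ties broken in a fixed way. With $\|\cdot\|$ the Euclidean norm, define
$$Q(\theta)=\sum_j\sum_{l\in I_j}|\alpha_l|\big\{\|u_{l,S}-z_j\|^2+1(\alpha_la_j<0)\big\},$$
$$M(\theta)=\sum_j\Big\{\Big|\sum_{l\in I_j}\alpha_l-a_j\Big|+\Big\|\sum_{l\in I_j}\alpha_l(u_{l,S}-z_j)\Big\|\Big\},$$
$$D(\theta)=Q(\theta)+M(\theta)+|b-b_*|+\|w-w^*\|_1.$$

We can now state the main theorem.

**Theorem 1.** *Suppose Assumptions 1–4 hold. There is a constant $C$, depending only on $\gamma,\rho,c_0,C_0$ and the representation (2), with the following property. For every $n$, $p$ and $\delta$, if*
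$$C(\tau+h+\epsilon+\lambda_3)\le\lambda\le1/C,\tag{3}$$
*then with probability at least $1-\delta$, a global solution of (1) exists, and every global solution satisfies*

*(a) $\hat S=S$;*

*(b) $D(\hat\theta)\le C\lambda$ and $\|\hat f-f_*\|_\infty\le C\lambda$;*

*(c) $\lambda/C\le\|\hat f-f_0\|_2\le C\lambda$;*

*(d) $|(P_n-P)(L_{\hat f}-L_{f_*})|\le C\lambda\tau$.*

To compare with Chen et al. (2018), take $\epsilon=0$, which is their sparse representation assumption, and let $\lambda_3/\lambda$ be small. With a small fixed $\lambda$, part (a) gives
$$\mathrm{pr}(\hat S\ne S)\le e^{-cn}\quad\text{whenever }\log p\le cn$$
and $n$ is large, for a constant $c>0$. If $\log p=o(n)$, one can also let $\lambda\to0$, so that selection and estimation are consistent together.

Part (b) shows that the weights are estimated at rate $\lambda$, despite the heat equation degeneracy. It also describes the extracted data. The observations whose useful coordinates are farther than $t$ from every true center carry total absolute coefficient at most $C\lambda/t^2$. Each cluster has total coefficient $a_j+O(\lambda)$ and weighted mean location $z_j+O(\lambda)$.

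By part (d), the difference between the training and expected losses is of order $n^{-1/2}+\lambda\tau$. When $\lambda\asymp\tau$ is admissible and $\log p=o(\sqrt n)$, this removes the logarithmic factor from Theorem 4 of Chen et al. (2018).

Because (3) tolerates a fixed approximation error, exact selection extends to many functions with no sparse representation and no derivatives.

**Theorem 2.** *Fix $s,\gamma,\rho,c_0,C_0$. The ball $\{f\in C([0,1]^s):\|f\|_\infty<C_0\}$ has an open dense subset $\mathcal O$, consisting of functions that depend on all $s$ coordinates, with the following property. For each $f\in\mathcal O$ there are $\lambda,c>0$ such that, if $f_0(x)=f(x_S)$, Assumptions 1(ii) and 2–4 hold, and $X_S$ has density at least $c_0$ on $[0,1]^s$, then DOSK with $\lambda_3=0$ satisfies $\mathrm{pr}(\hat S=S)\ge1-e^{-cn}$ for all large $n$ and all $p$ with $\log p\le cn$.*

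Next we consider the estimation rate. Theorem 1(c) shows that the shrinkage bias has exact order $\lambda$. Hence, within (3), the error of DOSK is at least of order $\sqrt{\log(p)/n}$. Refitting removes the dependence on $p$.

**Theorem 3.** *Suppose the conditions of Theorem 1 hold with $\epsilon=0$. There is a constant $C'$, depending on the same quantities as $C$, for which the following holds. Let $\check f$ be DOSK with free centers, fitted on the same data and the predictors in $\hat S$, with penalty level $\lambda'=C'\{\log(2/\delta)/n\}^{1/2}$. If $\lambda'\le1/C'$, then $\|\check f-f_0\|_\infty\le C'\lambda'$ with probability at least $1-2\delta$.*

At each fixed confidence level, the refit therefore has the parametric rate $n^{-1/2}$ for all $\log p\le cn$. Theorem 2 of Chen et al. (2018) states the rate $\log(n)/\sqrt n$ without a refit or a term like $h$. Its proof uses a nearest neighbor distance of order $\log(n)/n$, which is valid only for $s=1$.

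## 4 Analysis of Examples

In this section, we examine the dimension range, the penalty level and the kernel in Theorem 1. All three examples use the squared error loss, $\lambda_3=0$, and $Y=f_0(X)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$. All satisfy Assumptions 1–4.

**Example 1 (dimension):** Let $X$ be uniform on $[0,1]^p$ and $f_0=f_*$, with $S$ unknown.

**Example 2 (penalty level):** Let $f_0=f_*$ with $\|f_*\|_\infty\le1/2$. Let $X_S$ be uniform, and let the noise predictors be independent Bernoulli$(1/2)$ variables, independent of $X_S$. Suppose $p\ge n^4$ and $\log p=o(n)$.

**Example 3 (kernel):** Use the Laplacian kernel $K_w(x,u)=\exp(-\gamma\sum_kw_k|x_k-u_k|)$ with $p=2$. Let $X_1$ be uniform on $[0,1/2]$ and $X_2=2BX_1$, where $B\sim\text{Bernoulli}(1-\sigma)$ is independent of $X_1$. Fix $\sigma>0$ with $(2+\rho)\gamma\sigma<\rho(1-2\sigma)$, and let $f_0(x)=\exp(-\gamma|x_1-1/4|)$.

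**Theorem 4.** *(a) In Example 1, if $\log(p)/n\to\infty$, the error probability of any selection method, maximized over $S$, tends to one.*

*(b) In Example 2, if $1/n\le\lambda=o[\{\log(p)/n\}^{1/2}]$, then with probability tending to one, every global solution selects a noise predictor.*

*(c) In Example 3, if $\lambda\to0$ and $\lambda\{n/\log n\}^{1/2}\to\infty$, then with probability tending to one, no global solution has $\hat S=\{1\}$.*

Part (a) is the standard information bound (see Comminges and Dalalyan, 2012), and shows that DOSK has the optimal order of sample size. Part (b) shows that the term $\tau$ in (3) has the right order. Part (c) shows that Theorem 1 does not extend to the Laplacian kernel, even with one noise predictor and one true center. That kernel is linear in a small weight, so the bridge effect of Section 2.2 is absent.

## 5 Discussion

We have shown that the two penalties of Gaussian DOSK together give exact selection for dependent predictors, at the optimal order of sample size. The coefficient penalty keeps the fitting error of order $\lambda$, and at that accuracy no noise predictor can repay its weight penalty.

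The results have several limitations. Like the main theorem of Chen et al. (2018), they concern global solutions and fixed $s$ and $m$. The alternating algorithm of that paper is not guaranteed to find such a solution. We keep the ratio $\lambda_2/\lambda_1$ fixed. Our constants come from compactness arguments and may be very large when centers are close or $s$ is large. Explicit constants would be needed to let $s$ grow with $n$.

## Appendix

**Proof of Theorem 1**: Below, $c$ and $C$ are positive constants that may change from line to line and depend only on the quantities named in the theorem. We may take $C_0\ge1$. We use (3) in the form
$$\tau,\ h,\ \epsilon,\ \lambda_3\le\omega\lambda,\qquad\lambda\le\omega,$$
where the small constant $\omega$ is chosen last, and $c,C$ do not depend on it. Note that $n^{-1/2}\le\tau$, and that $e^{-cn}\le\delta$ for small $\omega$. Call an event *likely* if its probability is at least $1-C\delta$. It suffices to work on a likely event, because replacing $\delta$ by $\delta/C$ changes $\tau$ and $h$ by bounded factors.

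Put $\xi=(1+L_{f_0})^{1/2}$, which is conditionally sub-Gaussian by Assumption 4. By Assumption 2, $\{1+L(y,\cdot)\}^{1/2}$ is $C$-Lipschitz. Hence, for $u,v$ in a fixed bounded interval,
$$|L(Y,u)-L(Y,v)|\le C\xi|u-v|.\tag{4}$$
Let $r_x(u)=E\{L(Y,u)\mid X=x\}$. Assumption 3, convexity and (4) give, for $d$ in a fixed bounded interval,
$$cd^2\le r_x\{f_0(x)+d\}-r_x\{f_0(x)\}\le Cd^2,\qquad|r_x'\{f_0(x)+d\}|\le C|d|.\tag{5}$$
By Chernoff bounds, it is likely that
$$P_n\xi^2\le C,\qquad P_n(L_{f_*}-L_{f_0})\le C(\epsilon^2+\tau),\qquad P_nL\{y,\pm(C_0+1)\}>P_nL(y,\pm C_0).\tag{6}$$
For the last two inequalities, the mean differences are at least $c$, by (5) and convexity.

On (6), if $|b|>\|\alpha\|_1+C_0+1$, convexity shows that moving $b$ one unit toward zero decreases the objective. So global solutions exist by compactness, and they satisfy
$$|\hat b|\le\|\hat\alpha\|_1+C_0+1.\tag{7}$$

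We now give four lemmas. The first controls overfitting over the whole parameter space. Its proof combines the regret bound of Zinkevich (2003), an online-to-batch argument (Cesa-Bianchi et al., 2004), the central condition (van Erven et al., 2015), and random rounding in the manner of Maurey and of Barron et al. (2008).

**Lemma 1.** *It is likely that, for all $\theta$ with arbitrary centers,*
$$P_nL_{f_\theta}\ge P_nL_{f_0}-C\tau(1+\|\alpha\|_1+|b|+\|w\|_1).$$

**Proof of Lemma 1**: Condition on $X=x$, and let $V_d=L\{Y,f_0(x)+d\}-L\{Y,f_0(x)\}$. We first show that, for a constant $\eta>0$,
$$E(e^{-\eta V_d}\mid X=x)\le1\quad\text{for all real }d.\tag{8}$$
We treat $d>0$; the other case is symmetric. By (5), there is a constant $d_0\ge1$ with $d_0EV_1\ge1+E\xi^2$. Put $U=V_d$ if $d\le d_0$, and $U=d_0\max(V_1,0)-\xi^2$ otherwise. Then $V_d\ge U$, because $V_d\ge-\xi^2$ and $V_d\ge dV_1$ for $d\ge1$. With $\bar d=\min(d,1)$, (4) and (5) give $EU\ge c\bar d^2$ and $|U|\le C\bar d\xi^2$. Therefore
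$$Ee^{-\eta U}\le1-c\eta\bar d^2+C\eta^2\bar d^2E(\xi^4e^{C\eta\xi^2}),$$
which is at most one for small $\eta$. This proves (8).

For $\nu\in\{0,1,\dots\}^p$, let $\mathcal H_\nu$ be the RKHS with kernel $k_\nu=1+K_{\tau\sqrt\nu}$, where the square root is taken coordinatewise. For an integer $1\le a\le\sqrt n/C_0$, put $\kappa=a/\sqrt n$, and define
$$g_1=0,\qquad g_{i+1}=g_i-\kappa L_i'\,k_\nu(x_i,\cdot),\qquad L_i'=L'\{y_i,g_i(x_i)\}.$$
For $g\in\mathcal H_\nu$, convexity and $k_\nu(x,x)=2$ give
$$\|g_{i+1}-g\|_{\mathcal H_\nu}^2\le\|g_i-g\|_{\mathcal H_\nu}^2-2\kappa\big[L\{y_i,g_i(x_i)\}-L\{y_i,g(x_i)\}\big]+2\kappa^2L_i'^2.$$
Let $\Lambda=n^{-1}\sum_iL\{y_i,g_i(x_i)\}$. Summing over $i$ and using Assumption 2, we obtain
$$P_nL_g\ge(1-C_0\kappa)\Lambda-(C_0+1/2)\kappa\qquad\text{whenever }\|g\|_{\mathcal H_\nu}\le a.$$

Since $g_i$ depends only on earlier observations, (8) implies $E\exp\{-\eta n(\Lambda-P_nL_{f_0})\}\le1$. Put $\beta=n\tau^2=\log(2p/\delta)$. By Markov's inequality,
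$$\Lambda\ge P_nL_{f_0}-\eta^{-1}\tau^2\Big(1+a+\sum_k\sqrt{\nu_k}\Big)$$
holds for all $a$ and $\nu$, outside an event of probability at most
$$e^{-\beta}\sum_{a\ge1}e^{-\beta a}\Big(1+\sum_{j\ge1}e^{-\beta\sqrt j}\Big)^p\le\delta\Big(1+\frac1p\sum_{j\ge1}4^{-\sqrt j}\Big)^p\le C\delta.$$
Together with (6), this shows that it is likely that
$$P_nL_g\ge P_nL_{f_0}-C\Big(a\tau+\tau^2\sum_k\sqrt{\nu_k}\Big)\quad\text{for all such }a,\nu\text{ and all }\|g\|_{\mathcal H_\nu}\le a.\tag{9}$$

Now fix $\theta$, and let $t=1+\|\alpha\|_1+|b|+\|w\|_1$. We may assume that $\tau t\le1/C_0$ and $P_nL_{f_\theta}\le P_nL_{f_0}$, since otherwise the claim follows from $L\ge0$ and (6). Independently round each $w_k^2/\tau^2$ to an adjacent integer $\nu_k$, preserving its mean. Then $E_\nu\sqrt{\nu_k}\le w_k/\tau$, and $\mathrm{var}(\nu_k)\le\min(1,w_k^2/\tau^2)\le w_k/\tau$.

Let $g$ be $f_\theta$ with $w$ replaced by $\tau\sqrt\nu$. Its norm in $\mathcal H_\nu$ is at most $a=\lfloor t\rfloor$. Since $e^{-u}$ is 1-Lipschitz for $u\ge0$, for every $x$ we have
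$$\big[E_\nu\{g(x)-f_\theta(x)\}^2\big]^{1/2}\le\gamma\|\alpha\|_1\tau^2(\|w\|_1/\tau)^{1/2}\le\gamma(\tau t)^{3/2}\le\gamma\tau t.$$
The Lipschitz property of $(1+L)^{1/2}$ gives $L_g\le L_{f_\theta}+C(1+L_{f_\theta})^{1/2}|g-f_\theta|+C|g-f_\theta|^2$. Thus $E_\nu P_nL_g\le P_nL_{f_\theta}+C\tau t$. Averaging (9) over $\nu$ proves the lemma. $\square$

The next two lemmas are deterministic. Let $\Theta_R=\{\theta:J(\theta)+|b|\le R\}$, with arbitrary centers. Constants in Lemmas 2–4 may depend on $R$. For continuous $F$ on $[0,1]^s$, define
$$\langle F\rangle=\inf\Big\{\int|F|g:\ 0\le g\le1,\ \int g\ge c_0/2\Big\}.$$
This functional is positively homogeneous and 1-Lipschitz for the supremum norm. If $F$ is a nonzero entire function, then $\langle F\rangle>0$. Indeed, its real zero set is null, so $\{|F|\le t\}$ has measure at most $c_0/4$ for some $t>0$, and then $\langle F\rangle\ge tc_0/4$.

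For a continuous linear functional $T$ on $C^2([0,1]^s)$, let $\|T\|_{-k}$ be its norm as a functional on $C^k([0,1]^s)$, for $k=2,3$. Write $TK(x)=T\{K_{w^*}(x,\cdot)\}$. Part (i) below is a version of Ehrling's lemma.

**Lemma 2.** *Let $\eta>0$.*

*(i) There is $C_\eta$ such that, for all $T$ and all real $\beta$,*
$$\|T\|_{-3}+|\beta|\le\eta(\|T\|_{-2}+|\beta|)+C_\eta\langle TK+\beta\rangle.$$

*(ii) The quantity $\langle f_\theta-f_*\rangle$ is bounded away from zero over all $\theta\in\Theta_R$ with $w_N=0$ and $\|w-w^*\|_1\ge\eta$.*

**Proof of Lemma 2**: If (i) fails, there are $(T_i,\beta_i)$ with $\|T_i\|_{-2}+|\beta_i|=1$, $\|T_i\|_{-3}+|\beta_i|\ge\eta$, and $\langle T_iK+\beta_i\rangle\to0$. Pass to a weak-* convergent subsequence, with limit $(T,\beta)$. The unit ball of $C^3$ is relatively compact in $C^2$, so $\|T_i-T\|_{-3}\to0$. Hence $(T,\beta)\ne0$ and $\langle TK+\beta\rangle=0$.

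The function $TK+\beta$ is entire, so it vanishes on $\mathbb R^s$. Letting $x\to\infty$ gives $\beta=0$. Now differentiate $\exp(\gamma\sum_kw_k^{*2}x_k^2)TK(x)$ repeatedly at $x=0$. This shows that $T$ annihilates every polynomial multiplied by $\exp(-\gamma\sum_kw_k^{*2}u_k^2)$. These functions are dense in $C^2$, so $T=0$, a contradiction.

If (ii) fails, weak-* compactness gives a finite signed measure $\mu$ on $[0,1]^s$, a real $b$, and $w\ne w^*$, such that $f=b+\int K_w(\cdot,u)\,d\mu(u)$ satisfies $\langle f-f_*\rangle=0$. Here the fitted functions converge uniformly, by equicontinuity. Thus $f=f_*$ on $\mathbb R^s$.

The Gaussian kernel is strictly positive definite, so $f_*-b_*\not\equiv0$. Fix $k\in S$, and take a line parallel to the $k$th axis on which $f_*-b_*$ is not identically zero. Along this line, $f_*$ is nonconstant and tends to $b_*$. Hence $w_k>0$ and $b=b_*$. With $t$ the $k$th coordinate, we obtain
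$$e^{-\gamma w_k^2t^2}F(t)=e^{-\gamma w_k^{*2}t^2}F_*(t),$$
where $F$ and $F_*$ are nonzero Laplace transforms of compactly supported measures. They are entire functions of exponential type with the same zeros. By Hadamard's factorization theorem, their ratio is the exponential of an affine function. Therefore $w_k=w_k^*$ for every $k\in S$, a contradiction. $\square$

The following inequality is the central step of the proof.

**Lemma 3.** *For every $\theta\in\Theta_R$,*
$$cD(\theta)\le J(\theta)-J_*+C\|f_\theta-f_*\|_2.$$

**Proof of Lemma 3**: Taylor's formula at each $z_j$ gives, for $\psi\in C^2([0,1]^s)$,
$$\Big|\sum_l\alpha_l\psi(u_{l,S})-\sum_ja_j\psi(z_j)\Big|\le C\|\psi\|_{C^2}(M+Q).\tag{10}$$
We first assume $w_N=0$, regard all points as elements of $[0,1]^s$, and prove that
$$cD(\theta)\le J(\theta)-J_*+C\langle f_\theta-f_*\rangle.\tag{11}$$

Put $\Delta=w-w^*$ and $\beta=b-b_*$, and define
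$$T\psi=\sum_l\alpha_l\psi(u_l)-\sum_ja_j\psi(z_j)-\sum_j\sum_{k\in S}a_j\frac{\Delta_k}{w_k^*}\Big\{\psi(z_j)+\frac{\partial_k^2\psi(z_j)}{2\gamma w_k^{*2}}\Big\}.$$
By (10), $\|T\|_{-2}\le CD$. Direct differentiation gives
$$\partial_{w_k}K_w=-\frac1{w_k}\Big(K_w+\frac{\partial_{u_k}^2K_w}{2\gamma w_k^2}\Big).$$
Expand $\sum_ja_jK_w(x,z_j)$ around $w^*$, and apply (10) to $K_w(x,\cdot)-K_{w^*}(x,\cdot)$, whose $C^2$ norm is at most $C\|\Delta\|_1$. This yields
$$\|f_\theta-f_*-(TK+\beta)\|_\infty\le C\|\Delta\|_1D.\tag{12}$$

Choose smooth functions $0\le\chi_j\le1$, equal to one near $z_j$, and supported on points strictly closer to $z_j$ than to any other true center. Define
$$\psi_0(u)=\sum_j\mathrm{sign}(a_j)\chi_j(u)\exp\Big\{-\gamma\sum_{k\in S}w_k^{*2}\Big(1+\frac{\rho w_k^*}{\|a\|_1}\Big)(u_k-z_{jk})^2\Big\}.$$
The exponent is chosen so that
$$T\psi_0=\sum_l\alpha_l\psi_0(u_l)-\|a\|_1+\rho\sum_k\Delta_k.$$
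For $l\in I_j$, we have $0\le\mathrm{sign}(a_j)\psi_0(u_l)\le1-c\|u_l-z_j\|^2$. Consequently,
$$J(\theta)-J_*=T\psi_0+\sum_l\{|\alpha_l|-\alpha_l\psi_0(u_l)\}\ge cQ-C\|T\|_{-3}.\tag{13}$$

Three further test functions give
$$T\{\chi_1\cdot(u_k-z_{1k})^2\}=-\frac{a_1\Delta_k}{\gamma w_k^{*3}}+O(Q),$$
$$T\chi_j=\sum_{l\in I_j}\alpha_l-a_j+O(Q+\|\Delta\|_1),\qquad T\{\chi_j\cdot(u_k-z_{jk})\}=\sum_{l\in I_j}\alpha_l(u_{lk}-z_{jk})+O(Q).$$
The first identity bounds $\|\Delta\|_1$, and the other two then bound $M$. Thus $D\le C(Q+\|T\|_{-3}+|\beta|)$. By (13), there are constants $C_1,C_2>0$ with
$$D\le C_1\{J(\theta)-J_*\}+C_2(\|T\|_{-3}+|\beta|).$$
Lemma 2(i) and (12) give
$$\|T\|_{-3}+|\beta|\le C\eta D+C_\eta\big(\langle f_\theta-f_*\rangle+C\|\Delta\|_1D\big).$$
Choose $\eta$ small, and then $\Delta_0>0$ small. When $\|\Delta\|_1\le\Delta_0$, the terms containing $D$ on the right can be absorbed, which proves (11). When $\|\Delta\|_1>\Delta_0$, (11) follows from Lemma 2(ii) after enlarging $C$, because $D$ and $J$ are bounded on $\Theta_R$.

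We now allow any $w_N$. By Assumption 1(ii), the set of $x_N$ with $\int\min\{\pi(u\mid x_N),1\}\,du\ge c_0/2$ has probability at least $c_0/2$. On this set,
$$\langle f_\theta(\cdot,x_N)-f_*\rangle\le E(|f_\theta-f_*|\mid X_N=x_N).$$
So there is an $x_N$ for which the left side is at most $2\|f_\theta-f_*\|_2/c_0$.

Let $\theta'$ have weights $(w_S,0)$, the same centers and intercept as $\theta$, and coefficients
$$\alpha_l'=\alpha_l\exp\Big\{-\gamma\sum_{k\in N}w_k^2(x_k-u_{lk})^2\Big\}.$$
Then $f_{\theta'}=f_\theta(\cdot,x_N)$ and $J(\theta')\le J(\theta)-\rho\|w_N\|_1$. Applying (11) to $\theta'$ gives
$$cD(\theta')+\rho\|w_N\|_1\le J(\theta)-J_*+C\|f_\theta-f_*\|_2.$$
The coefficients keep their signs, and $\|\alpha-\alpha'\|_1\le\gamma R\|w_N\|_1$. Hence $D(\theta)\le D(\theta')+C\|w_N\|_1$, and the lemma follows. $\square$

The last lemma controls the sampling error near $f_*$. For $r>0$, define
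$$\mathcal F_r=\{f_*+t(f_\theta-f_*):\ \theta\in\Theta_R,\ 0\le t\le1,\ tD(\theta)\le r\}.$$

**Lemma 4.** *For $\theta\in\Theta_R$, we have $\|f_\theta-f_*\|_\infty+|\Gamma(\theta)-\Gamma_*|\le CD(\theta)$. For each fixed $r$, it is likely that*
$$\sup_{f\in\mathcal F_r}|(P_n-P)(L_f-L_{f_*})|\le Cr\tau.$$

**Proof of Lemma 4**: Let $\tilde f$ be $f_\theta$ with $w_N$ set to zero. Apply (10) to the $x$-derivatives of the kernel, and use smoothness in $w_S$. This gives $\|\tilde f-f_*\|_{C^s([0,1]^s)}\le CD$. With $q_{l,E}(x)=\gamma\sum_{k\in E}w_k^2(x_k-u_{lk})^2$, we also have
$$f_\theta-\tilde f=-\sum_l\alpha_l\int_0^1q_{l,N}\exp(-q_{l,S}-tq_{l,N})\,dt,\tag{14}$$
and $\sum_{k\in N}w_k^2\le D$. These facts prove the supremum bound. In $\Gamma(\theta)=\sum_l\alpha_l\{f_\theta(u_l)-b\}$, replace $f_\theta-b$ by $f_*-b_*$, and then apply (10). Each step costs at most $CD$, which proves the bound on $\Gamma$.

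Condition on a sample satisfying (6). For independent random signs $\sigma_i$, define
$$\mathfrak R(\mathcal G)=E_\sigma\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\sigma_i\xi_ig(x_i)\Big|.$$
We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that $E\sup_t|\sum_i\sigma_i\varphi_i(t_i)|\le2E\sup_t|\sum_i\sigma_it_i|$ for 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$.

The Sobolev space $H^s((0,1)^s)$ is an RKHS with a bounded kernel. By the Cauchy–Schwarz inequality, its unit ball has $\mathfrak R\le Cn^{-1/2}$, and so does the unit ball of $C^s$. The sub-Gaussian maximal inequality gives $\mathfrak R(\{1,x_k,x_k^2:k\le p\})\le C\tau$. Hence $\mathfrak R\le C\tau$ for the class of functions $q=\sum_kv_k(x_k-u_k)^2$ with $v_k\ge0$, $\sum_kv_k\le C$ and $u\in[0,1]^p$. By contraction and the identity $4ab=(a+b)^2-(a-b)^2$, the same bound holds for the products $q\,e^{-q'}$ of two such functions. Taking absolutely convex hulls in (14), we conclude that $\mathfrak R(\mathcal F_r-f_*)\le Cr\tau$.

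Let $Z=\sup_{f\in\mathcal F_r}|n^{-1}\sum_i\sigma_i(L_f-L_{f_*})(x_i,y_i)|$. By (4) and contraction, $E_\sigma Z\le Cr\tau$. Changing $\sigma_i$ changes $Z$ by at most $Cr\xi_i/n$. McDiarmid's inequality therefore gives $Z\le Cr\tau$ with conditional probability at least $1-\delta$.

Finally, we use symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7). If every $L_f-L_{f_*}$ has variance at most $v$, and $t^2\ge8v/n$, then
$$\mathrm{pr}\Big\{\sup_f|(P_n-P)(L_f-L_{f_*})|>t\Big\}\le4\,\mathrm{pr}(Z>t/4).$$
Here $v\le Cr^2$, so we may take $t=Cr\tau$. $\square$

We now prove Theorem 1 in five steps.

*Step 1: a comparison point.* It is likely that there is a feasible $\theta^\circ$, with intercept $b_*$ and weights $w^*$, such that
$$J(\theta^\circ)=J_*,\qquad D(\theta^\circ)\le Ch.\tag{15}$$
For free centers, use (2). Otherwise, let $\ell=C\{\log(1/\delta)/n\}^{1/s}$, and consider the axis-parallel cubes in $[0,1]^s$ of side $\ell$ with a vertex at some $z_j$. By Assumption 1(i), it is likely that each of them contains some $x_{i,S}$. Assigning $a_j$ to one such observation gives $D\le C\ell$.

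If $z_j$ is interior, there is such an observation in each of the $2^s$ orthants at $z_j$. No hyperplane strictly separates $z_j$ from these observations, so $z_j$ is a convex combination of them. Splitting $a_j$ accordingly, for every $j$, gives $M=0$ and $Q\le C\ell^2$. This proves (15) in all cases.

*Step 2: the solution is bounded.* By (4), (6), (15) and the first part of Lemma 4, we have $\phi(\theta^\circ)\le P_nL_{f_0}+C\lambda$. Lemma 1 and (7) then imply
$$\lambda J(\hat\theta)\le C\lambda+C\tau\{1+J(\hat\theta)\}.$$
For small $\omega$, it follows that $\hat\theta$ and $\theta^\circ$ lie in $\Theta_R$, for a constant $R$ that does not depend on $\omega$. We fix this $R$.

*Step 3: the rate.* Let $r=A\lambda$, where the constant $A\ge1$ will be chosen before $\omega$. The constants $c,C$ below do not depend on $A$, and we may assume $r\le1$. Work on the event of Lemma 4 for $\mathcal F_{2r}$. Since $\epsilon^2+r\tau\le2\omega r\lambda$, (5) gives, for $f\in\mathcal F_{2r}$,
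$$c\|f-f_*\|_2^2-C\omega r\lambda\le P_n(L_f-L_{f_*})\le C\|f-f_*\|_2^2+C\omega r\lambda.\tag{16}$$
By (15), $f_{\theta^\circ}\in\mathcal F_{2r}$, and therefore
$$\phi(\theta^\circ)\le P_nL_{f_*}+\lambda J_*+\lambda_3\Gamma_*+C\omega r\lambda.$$

Write $\hat D=D(\hat\theta)$ and $\hat e=\|\hat f-f_*\|_2$. Use $\phi(\hat\theta)\le\phi(\theta^\circ)$ and Lemma 3, and absorb the term $\lambda_3|\Gamma(\hat\theta)-\Gamma_*|\le C\omega\lambda\hat D$. We obtain
$$P_n(L_{\hat f}-L_{f_*})+c\lambda\hat D\le C\lambda\hat e+C\omega r\lambda.\tag{17}$$

We localize by convexity, as in van de Geer (2008). Suppose $\hat D>r$. Put $t=r/\hat D$ and $f_t=f_*+t(\hat f-f_*)$, which belongs to $\mathcal F_r$. Convexity of the loss gives $P_n(L_{f_t}-L_{f_*})\le tP_n(L_{\hat f}-L_{f_*})$. Multiplying (17) by $t$ and applying (16), we find
$$c(t\hat e)^2+c\lambda r\le C\lambda t\hat e+C\omega r\lambda.$$
Maximizing the quadratic in $t\hat e$ yields $cA\le C+C\omega A$. This is impossible for large $A$ and small $\omega$. Thus $\hat D\le A\lambda$. Lemma 4 now gives (b), (d) and the upper bound in (c).

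*Step 4: exact selection.* For $k\in S$, we have $\hat w_k\ge w_k^*-r>0$. To treat the noise predictors, note that (5) and Lemma 4 imply, for $f\in\mathcal F_{2r}$ and $d=\|f-\hat f\|_\infty$,
$$P_n(L_f-L_{\hat f})\le C(\|\hat f-f_0\|_2+d)d+Cr\tau.\tag{18}$$

Suppose $v=\|\hat w_N\|_1>0$, and note that $v\le r$. Let $\tilde\theta$ be $\hat\theta$ with $\hat w_N$ set to zero. Then $f_{\tilde\theta}\in\mathcal F_r$. Because the kernel depends on the squared weights,
$$\|f_{\tilde\theta}-\hat f\|_\infty+|\Gamma(\tilde\theta)-\Gamma(\hat\theta)|\le Cv^2.$$
Optimality of $\hat\theta$ gives
$$\rho\lambda v\le P_n(L_{f_{\tilde\theta}}-L_{\hat f})+C\lambda_3v^2.$$
We bound the right side in two ways. By (4) and (6), it is at most $Cv^2$, so $v\ge c\lambda$. By (18), it is also at most $C(r^3+r\tau)\le CA^3\omega\lambda^2$. Together these give $c\lambda^2\le CA^3\omega\lambda^2$, which is false for small $\omega$. Hence $\hat w_N=0$, and (a) holds.

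*Step 5: the lower bound in (c).* Multiply $\hat\alpha$ by $1-t$, where $t=c'\lambda$ and $c'$ is a small constant. The resulting function lies in $\mathcal F_{2r}$ and is uniformly within $Rt$ of $\hat f$, and $\Gamma$ does not increase. Also $\|\hat\alpha\|_1\ge\|a\|_1-r\ge\|a\|_1/2$. Optimality and (18), divided by $t$, give
$$\lambda\|a\|_1/2\le C\|\hat f-f_0\|_2+Cc'\lambda+CA\omega\lambda/c'.$$
Choosing $c'$ and then $\omega$ small proves the claim. $\blacksquare$

**Proof of Theorem 2**: The functions (2) with $w_S^*=(1,\dots,1)$ are dense in $C([0,1]^s)$. Indeed, the argument for Lemma 2(i) shows that a signed measure annihilating all the kernel sections is zero.

Around each such $f_*$, take the open supremum norm ball of radius $1/(2C^2)$, where $C$ is its constant in Theorem 1. The union of these balls is open and dense. So is the set of functions that depend on every coordinate. Let $\mathcal O$ be the intersection of these two sets with $\{\|f\|_\infty<C_0\}$.

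For $f\in\mathcal O$, choose a corresponding $f_*$, and set $\lambda=1/C$ and $\delta=e^{-cn}$. If $c$ is small, $n$ is large and $\log p\le cn$, then $\tau+h\le1/(2C^2)$. So (3) holds, and Theorem 1(a) applies. $\blacksquare$

**Proof of Theorem 3**: Consider the model that contains only $X_S$. Assumptions 3 and 4 carry over by conditional averaging. Assumption 1(ii) follows from Assumption 1(i), with a smaller constant. Apply Theorem 1(b) to this model, with $p=s$ and $h=\epsilon=\lambda_3=0$. For large $C'$, it gives the stated bound with probability at least $1-\delta$. On the event $\hat S=S$, which also has probability at least $1-\delta$, the refit is a solution for this model. $\blacksquare$

**Proof of Theorem 4**: (a) Take $\lfloor p/s\rfloor$ disjoint candidates for $S$. The Kullback–Leibler divergence between any two of the sample distributions is at most $2n\|f_*\|_\infty^2$. By Fano's inequality, the maximal error probability is at least $1-(2n\|f_*\|_\infty^2+\log2)/\log\lfloor p/s\rfloor$, which tends to one.

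(b) If $w_N=0$ and $\phi(\theta)\le1$, then $\|\alpha\|_1\le n$. Expand each exponential to order $d=\lceil\log n\rceil$. The total error in $f_\theta-f_0$ is at most $Cn(\gamma s)^{d+1}/(d+1)!=o(1)$. Thus $f_\theta-f_0$ is uniformly within $o(1)$ of the space of polynomials in $x_S$ of degree at most $2d$. This space has dimension $o(n)$, so the projection of the Gaussian error vector onto it has squared length $o_P(n)$. Hence
$$\inf_{w_N=0}\phi(\theta)\ge1-o_P(1).$$

We construct a better solution from noise predictors. For $i\ge2$ and $k\in N$, the variables $v_{ik}=1-2(x_{ik}-x_{1k})^2$ are independent uniform signs, independent of the responses. Let $\sigma_i=\mathrm{sign}(y_i)$. Choose $t\sim\frac12\{\log(p)/n\}^{1/2}$ such that $(n-1)(1+t)/2$ is an integer. Call $k$ *good* if $\sum_{i\ge2}\sigma_iv_{ik}=(n-1)t$.

The divergence of Bernoulli$\{(1+t)/2\}$ from Bernoulli$(1/2)$ is at most $t^2$. So each $k$ is good, independently, with probability at least $n^{-1}e^{-nt^2}=n^{-1}p^{-1/4-o(1)}$. Since $p\ge n^4$, there are at least $n$ good predictors with probability tending to one.

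Choose integers $q\le n$ with $qt^2\to\infty$ and $q\lambda^2\to0$. Let $\bar v_i$ be the average of $v_{ik}$ over the first $q$ good predictors. Given the responses and the set of good predictors, these columns are independent, and $Ev_{ik}=t\sigma_i$ by exchangeability. Therefore $E(\bar v_i/t-\sigma_i)^2\le1/(qt^2)\to0$.

Put $w_k^2=2/(\gamma q)$ on these $q$ predictors and $w_k=0$ elsewhere, and define
$$f=\{e\,K_w(\cdot,x_1)-1\}/(2t).$$
Its penalty is $O\{\lambda(t^{-1}+\sqrt q)\}=o(1)$. For $i\ge2$, we have $f(x_i)=(e^{\bar v_i}-1)/(2t)$, so $|f(x_i)-\sigma_i/2|\le C(|\bar v_i/t-\sigma_i|+t)$. Also $f(x_1)^2/n=O(1/\log p)$. The objective at this solution thus converges in probability to
$$E(|Y|-1/2)^2=EY^2-E|Y|+1/4\le3/2-\sqrt{2/\pi}<1.$$
This proves (b).

(c) Suppose a global solution has $\hat w_2=0$, and let $A=\|\hat\alpha\|_1$. We use the following consequence of the RKHS bound for $H^1(0,1/2)$. If $\zeta$ is centered, has finite variance and is independent of $X_1$, then
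$$\sup_{\|g\|_{H^1}\le1}|P_n\{\zeta g(X_1)\}|=O_P(n^{-1/2}).\tag{19}$$

Since $|\hat b|\le A+|\bar y|$, the $H^1$ norm of $\hat f-f_0$ is $O_P(1+A)$. Compare $\hat\theta$ with the solution that has $w=(1,0)$, zero intercept, and one unit coefficient at the observation whose first coordinate is closest to $1/4$. By (19),
$$P_n(\hat f-f_0)^2+\lambda A\le\lambda(1+\rho)+O_P\{(1+A)n^{-1/2}\}.$$
Hence $A\le2+\rho$ with probability tending to one, and $P_n(\hat f-f_0)^2=o_P(1)$. The function $\hat f$ is $\gamma A\hat w_1$-Lipschitz and $f_0$ is nonconstant. It follows that $\hat w_1\ge c$ with probability tending to one.

Let $t=\{\log(n)/n\}^{1/2}$, and let $u_l$ now denote the first coordinate of the $l$th center. Change the weights to $(\hat w_1-2(1-\sigma)t,\ t)$, the centers to $(u_l,2u_l)$, and the coefficients to $\hat\alpha_le^{2\gamma\sigma tu_l}$. The penalty changes by at most
$$\lambda\{(2+\rho)(e^{\gamma\sigma t}-1)-\rho(1-2\sigma)t\}\le-c\lambda t.$$

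Put $\bar B=B-(1-\sigma)$, which is centered. Because $|X_2-2u_l|=2B|X_1-u_l|+2(1-B)u_l$, the $l$th term of the fit is multiplied by
$$\exp\{-2\gamma t\bar B(|X_1-u_l|-u_l)\}.$$
So the new fit equals $\hat f+t\bar BH(X_1)+O(t^2)$, where $H$ has bounded supremum norm and bounded Lipschitz constant. The empirical loss changes by
$$-2tP_n\{\bar B(\varepsilon+f_0-\hat f)H\}+O_P(t^2).$$
This is $O_P(t^2)$, by (19) with $\zeta=\bar B\varepsilon$ and with $\zeta=\bar B$.

To restore feasibility, move each new center to the nearest observation with $B=1$. The largest displacement is $O_P\{\log(n)/n\}=O_P(t^2)$, and the penalty does not increase. The total change in the objective is at most $-c\lambda t+O_P(t^2)$. Since $\lambda/t\to\infty$, this is negative with probability tending to one, which contradicts optimality. $\blacksquare$
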